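# Short proofs of frontdoor identification and efficient estimation for intervening variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Sarvet and Stensrud showed that the frontdoor formula identifies the effect of an *intervening* variable, even when the exposure affects the outcome directly and shares unmeasured causes with it. We prove their theorem, under their assumptions, with one factorization and one substitution. The argument identifies the whole counterfactual distribution. We also give short proofs of their three theorems on estimation. The efficient influence function is read off from an exact formula for the difference between the frontdoor functionals of two laws, so no nuisance function is differentiated and no remainder is bounded. The elementary lemma behind this formula also gives triple robustness, local efficiency and asymptotic normality of the targeted estimator.

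## 1. Introduction

Many exposures studied in medicine cannot be assigned, and their causes are only partly measured. It may still be possible to change a variable that passes information about the exposure to a decision maker. Wen, Sarvet and Stensrud (2023), henceforth WSS, call this an intervening variable. Their main theorem identifies its effect by a covariate-adjusted version of the frontdoor formula of Pearl (1995). Three further theorems give the efficient influence function of the formula and the large-sample behaviour of two estimators.

WSS establish these four results by four separate calculations. Here we obtain the first from a single display and the other three from a single lemma. Our theorems are numbered as in their 2023 preprint.

### 1.1 Related approaches

The principle behind identification is due to Robins and Richardson (2010): the mechanisms of a hypothetical trial can be learned from individuals whose treatment components agree. Robins et al. (2022, Section 3.1) implement it by invoking the g-formula for an expanded causal graph. Stensrud et al. (2021) express its requirements as dismissible component conditions.

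The closest arguments to ours are the chain of seven equalities in WSS (Appendix D) and the frontdoor derivation of Bartels (2026, Section 3.2). Both expand the target into factors, alter conditioning events until assignment and exposure agree, and transfer each factor to the observed law. We keep the principle but apply it only once, to a joint distribution in which the assigned value is a free variable. The factor-by-factor alterations and transfers then disappear, and no graphical theorem is needed.

The efficient influence function was found by Fulcher et al. (2020), and Guo et al. (2023) derive remainders for related estimators. Our Lemma 1 is an instance of the known mixed bias property (Rotnitzky et al., 2021; for nested regressions, Chernozhukov et al., 2022, Lemma 1). We prove it directly. The link between such robustness properties and influence functions is also known (Robins et al., 2008; Chen et al., 2026). The quickest existing calculations we know differentiate the nuisance functions along point-mass perturbations (Kennedy, 2022; Balkus et al., 2026). We replace that step by the exact identity (10), which holds for discrete and continuous data alike.

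The following example, used by WSS, fixes ideas.

**Example 1** (Chronic pain; Inoue et al., 2022). The exposure is chronic pain, the mediator is opioid use and the outcome is death. The intervening variable is the pain status on which a doctor bases the prescription. Ordinarily this is the patient's actual status, but a policy could fix it without changing the pain.

Section 2 introduces the data. Section 3 treats identification, Section 4 treats estimation, and Section 5 assesses what has been simplified. Complete proofs are in Appendices A–D.

## 2. Observed data and the hypothetical trial

We observe $n$ independent copies of $O=(L,A,M,Y)\sim P$. These are baseline covariates, an exposure with values $a^\dagger$ and $a^\circ$, a mediator and a real outcome. Like WSS, we take $L$ and $M$ to be discrete and write $f$ for observed mass functions. Appendix A covers the continuous case, and the other proofs do not use discreteness.

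The intervening variable $A_M$ has the same possible values as $A$. We write $M^z$ and $Y^z$ for the mediator and outcome when $A_M$ is set to $z$. No intervention on $A$ or $M$ is considered.

Let $G$ be a trial in the same population in which $A_M$ is randomized, with each value having positive probability. An individual assigned $z$ displays $(L,A,M^z,Y^z)$, and the assignment is independent of this vector. Thus

$$
\big(L(G),A(G),M(G),Y(G)\big)\ \big|\ A_M(G)=z\quad\sim\quad (L,A,M^z,Y^z). \tag{1}
$$

## 3. Identification of the effect of the intervening variable

The estimand is $E(Y^{a^\dagger})$, which WSS write as $E(Y^{a_M=a^\dagger})$. Their assumptions are as follows.

**Assumption 1** (Determinism). In the observed data, $A_M=A$ almost surely.

**Assumption 2** (Positivity). $f(m,a\mid l)>0$ for all $m$, $a$ and $l$ in the respective supports of $M$, $A$ and $L$.

**Assumption 3** (Consistency). For each $z$, $(M^z,Y^z)=(M,Y)$ on the event $A_M=z$.

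**Assumption 4** (Dismissible components).

$$
Y(G)\perp\!\!\!\perp A_M(G)\mid A(G),L(G),M(G), \tag{2}
$$

$$
M(G)\perp\!\!\!\perp A(G)\mid A_M(G),L(G). \tag{3}
$$

**Theorem 1.** *Under Assumptions 1–4, for every Borel set $B$,*

$$
P(Y^{a^\dagger}\in B)=\sum_{l,a,m} f(l,a)\,f(m\mid a^\dagger,l)\,P(Y\in B\mid l,a,m).
$$

*In particular, whenever the mean exists,*

$$
E(Y^{a^\dagger})=\sum_{m,l}f(m\mid a^\dagger,l)f(l)\sum_a E(Y\mid l,a,m)f(a\mid l). \tag{4}
$$

The proof is in Appendix A. Assumption 4 factors the law of $(M^z,Y^z)$ given $(L,A)=(l,a)$ into a part free of $a$ and a part free of $z$. At $z=a$ this law is observed, which reveals both parts at once.

## 4. Efficient estimation of the frontdoor formula

Let $\Psi=\Psi(P)$ be the right side of (4). This section concerns only the observed law and uses no causal assumption. Put $I=1(A=a^\dagger)$ and $J=1-I$. Define the *regressions* $\rho=(b,h)$ by

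$$
b(M,L)=E(Y\mid A=a^\circ,M,L),\qquad h(L)=E\{b(M,L)\mid A=a^\dagger,L\}.
$$

Separating the two values of $a$ in (4) gives the decomposition used by WSS,

$$
\Psi=E(IY+Jh). \tag{5}
$$

Let $\pi=P(A=a^\dagger\mid L)$ and $\lambda=P(A=a^\dagger\mid M,L)$. Define the *weights* $\omega=(v,w)$ by

$$
v=\frac{1-\pi}{\pi},\qquad w=v\,\frac{\lambda}{1-\lambda}=\frac{f(M\mid a^\dagger,L)}{f(M\mid a^\circ,L)}, \tag{6}
$$

where the last equality is Bayes' rule. The nonparametric model consists of the laws satisfying positivity and $E\{(1+Jw)|Y|\}<\infty$. In the setting of Theorem 1, the moment condition says just that $Y$ and $Y^{a^\dagger}$ are integrable.

For working functions $\tilde\omega=(\tilde v,\tilde w)$ and $\tilde\rho=(\tilde b,\tilde h)$, with the same arguments as the true ones, set

$$
D(\tilde\omega,\tilde\rho)=IY+J\tilde h+I\tilde v(\tilde b-\tilde h)+J\tilde w(Y-\tilde b). \tag{7}
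$$

Call the pair $(\tilde\omega,\tilde\rho)$ *integrable* if each product obtained by expanding (7) is integrable.

**Lemma 1.** *The pair $(\omega,\rho)$ is integrable. Moreover,*

$$
E\,D(\tilde\omega,\rho)=\Psi,\qquad E\,D(\omega,\tilde\rho)=\Psi, \tag{8}
$$

*each identity holding when its pair is integrable. If both these pairs and $(\tilde\omega,\tilde\rho)$ are integrable, then*

$$
E\,D(\tilde\omega,\tilde\rho)-\Psi
=E\big[I(\tilde v-v)\{(\tilde b-b)-(\tilde h-h)\}-J(\tilde w-w)(\tilde b-b)\big]. \tag{9}
$$

The proof is in Appendix B.

Now let $Q$ be a second law in the model, with weights $\omega_Q$. The single function $D(\omega_Q,\rho)$ has the right weights for $Q$ and the right regressions for $P$. By (8), its means under these laws are $\Psi(Q)$ and $\Psi(P)$. Hence

$$
\boxed{\ \Psi(Q)-\Psi(P)=\int D(\omega_Q,\rho)\,d(Q-P)\ } \tag{10}
$$

whenever $(\omega_Q,\rho)$ is integrable under both laws. Letting $Q$ approach $P$ gives the next result (Appendix C).

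**Theorem 2.** *Let*

$$
\varphi=IY+Jh+Iv(b-h)+Jw(Y-b)-\Psi .
$$

*At every law with $E\varphi^2<\infty$, $\varphi$ is the efficient influence function of $\Psi$ in the nonparametric model.*

The two expressions for $w$ in (6) give the two representations in WSS. Their displays also add and subtract $J\,E(h\mid A=a^\circ)$.

### 4.1 Sample-bounded estimators

Let $\mathbb P_n$ denote the sample average. Let $g$ be a link function whose inverse takes values between the bounds of $Y$. Both estimators of WSS have the following form.

1. Estimate $\pi$ and either $\lambda$ or $f(m\mid a,l)$. Substitute in (6) to obtain $\hat\omega=(\hat v,\hat w)$.
2. Obtain $\hat\rho=(\hat b,\hat h)$ by solving, in turn,
$$
\mathbb P_n\{J\hat w\,x_1(M,L)(Y-\hat b)\}=0,\qquad
\mathbb P_n\{I\hat v\,x_2(L)(\hat b-\hat h)\}=0. \tag{11}
$$
3. Report $\hat\Psi=\mathbb P_n(IY+J\hat h)$.

The *weighted iterative conditional expectation* estimator $\hat\Psi_{WICE}$ uses parametric maximum likelihood in step 1. It takes $\hat b=g^{-1}(\hat\theta^Tx_1)$ and $\hat h=g^{-1}(\hat\eta^Tx_2)$, where the regressor vectors $x_1,x_2$ include intercepts.

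The *targeted* estimator $\hat\Psi_{TMLE}$ allows arbitrary initial fits. It takes $x_1=x_2=1$ and solves (11) by shifting the initial regressions by constants on the scale of $g$.

Before step 3, WSS replace $\hat h$ by its average among those with $J=1$, which does not change $\hat\Psi$. Step 3 shows that both estimators respect the bounds of $Y$. The intercept equations in (11) show that both satisfy

$$
\hat\Psi=\mathbb P_n D(\hat\omega,\hat\rho). \tag{12}
$$

**Theorem 3.** *Under the standard regularity conditions listed in Appendix D.1, $\hat\Psi_{WICE}$ is consistent and asymptotically normal if the working models in at least one of the following sets are correct:*

- *$\mathcal M_1$: those for $\pi$ and for whichever of $\lambda$ and $f(m\mid a,l)$ is used;*
- *$\mathcal M_2$: those for $b$ and $h$;*
- *$\mathcal M_3$: those for $b$ and $\pi$.*

*If all are correct, its asymptotic variance is the efficiency bound $E\varphi^2$.*

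Write $\|\cdot\|$ for the $L_2(P)$ norm.

**Theorem 4.** *Let $\hat\Psi_{TMLE}$ use $\hat\pi$ and $\hat\lambda$. Suppose that the conditions of Appendix D.2 hold and that*

$$
\|\hat\pi-\pi\|\big(\|\hat h-h\|+\|\hat b-b\|\big)+\|\hat\lambda-\lambda\|\,\|\hat b-b\|=o_p(n^{-1/2}). \tag{13}
$$

*Then $\sqrt n(\hat\Psi_{TMLE}-\Psi)\rightsquigarrow N(0,E\varphi^2)$.*

## 5. Discussion

The earlier proofs of Theorem 1 are already elementary, and ours rests on the same causal principle. Its advantage is that it passes from counterfactual to observed quantities once and invokes each assumption once.

The saving is larger for estimation. Identity (10) replaces the score calculations in Appendix E of WSS. Lemma 1 replaces the case-by-case expectations in their Appendix F and the remainder expansion in their Appendix J. The concluding Taylor and empirical process steps are standard, and we claim no novelty for them. WSS also recommend sandwich and bootstrap variance estimates, without proof, and we do not study those.

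## Appendix A. Proof of identification

*Proof of Theorem 1.* Consider trial participants with covariates $l$, exposure $a$ and assignment $z$. By (3), their mediator has a distribution $r(m\mid z,l)$ that is free of $a$. By (2), their outcome given mediator value $m$ has a distribution $s(B\mid l,a,m)$ that is free of $z$. Define $s$ arbitrarily if $(l,a,m)$ never occurs in the trial. By (1), for all $a$ and $z$,

$$
P(M^z=m,\ Y^z\in B\mid L=l,A=a)=r(m\mid z,l)\,s(B\mid l,a,m). \tag{A1}
$$

Put $z=a$. By Assumptions 1 and 3, the left side becomes $P(M=m,Y\in B\mid l,a)$. Taking $B=\mathbb R$ gives $r(m\mid a,l)=f(m\mid a,l)$ for every $a$. This is positive on the support of $M$ by Assumption 2, so division gives $s(B\mid l,a,m)=P(Y\in B\mid l,a,m)$.

Both factors in (A1) are now known. Taking $z=a^\dagger$, summing over $m$ and averaging over $(L,A)$ gives the stated law, whose mean is (4). ∎

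*Remark.* The proof allows any countable set of exposure values. It also allows Euclidean $L$ and $M$, with (A1) read as a product of regular conditional distributions. Positivity then means that, for almost every $l$, each exposure has positive probability and the mediator laws at the different exposures have the same null sets. Putting $z=a$ identifies $r(\cdot\mid a,l)$ as the observed mediator law. It identifies $s$ as the observed outcome law for $r(\cdot\mid a,l)$-almost every $m$, and hence for $r(\cdot\mid a^\dagger,l)$-almost every $m$, as required.

## Appendix B. Proof of the robustness identities

*Proof of Lemma 1.* By (6),

$$
E(J-Iv\mid L)=0,\qquad E(Iv-Jw\mid M,L)=0. \tag{B1}
$$

These identities and Jensen's inequality give

$$
E(J|h|)=E(Iv|h|)\le E(Iv|b|)=E(Jw|b|)\le E(Jw|Y|)<\infty,
$$

so $(\omega,\rho)$ is integrable.

If $\tilde\rho=\rho$, the last two terms of (7) have mean zero by the definitions of $h$ and $b$. The first identity in (8) follows from (5). For the second, regroup (7) as

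$$
D(\omega,\tilde\rho)=(I+Jw)Y+(J-Iv)\tilde h+(Iv-Jw)\tilde b .
$$

By (B1), its mean does not depend on $\tilde\rho$. It therefore equals its value at $\tilde\rho=\rho$, which is $\Psi$.

Finally, by (7), the expression in square brackets in (9) equals

$$
D(\tilde\omega,\tilde\rho)-D(\omega,\tilde\rho)-D(\tilde\omega,\rho)+D(\omega,\rho).
$$

Each of the last three functions has mean $\Psi$ by (8). ∎

## Appendix C. Derivation of the efficient influence function

As usual in a nonparametric model, we use submodels with bounded scores. Let $dP_t=(1+tS_t)\,dP$ be probability laws with $|S_t|\le C$ and $S_t\to S$ almost surely as $t\to0$. The score $S$ has mean zero. Every bounded function with mean zero occurs as a score, by taking $S_t=S$.

*Proof of Theorem 2.* Passing from $P$ to $P_t$ multiplies any conditional odds by a factor between $k_t^{-1}$ and $k_t$, where $k_t=(1+C|t|)/(1-C|t|)$. Each weight in (6) is a product of at most two conditional odds. The weights $\omega_t$ of $P_t$ therefore satisfy $v_t/v\to1$ and $w_t/w\to1$ uniformly.

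Consequently, for small $t$, $P_t$ belongs to the model and $(\omega_t,\rho)$ is integrable under both laws. Also $D(\omega_t,\rho)\to D(\omega,\rho)$ in $L_1(P)$. By (10),

$$
\frac{\Psi(P_t)-\Psi(P)}{t}=E\{S_t\,D(\omega_t,\rho)\}\longrightarrow E\{S\,D(\omega,\rho)\}=E(S\varphi).
$$

Since $E\varphi=0$ by (8), $\varphi$ is an influence function. The scores are dense in the mean-zero subspace of $L_2(P)$, so it is the only one and is efficient. ∎

## Appendix D. Asymptotic properties of the estimators

### D.1 Parametric working models

Let $\xi=(\alpha,\theta,\eta)$, where $\alpha$ collects the parameters of the weight models. Write $D_\xi$ for (7) at the corresponding working functions. Let $U_\xi$ stack the likelihood scores and the summands in (11), so that $\mathbb P_nU_{\hat\xi}=0$. WSS leave their regularity conditions unspecified. We use the usual ones for estimating equations.

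- **(R1)** $\hat\xi$ converges in probability to an interior point $\xi^*$ with $EU_{\xi^*}=0$. Each block of $\xi^*$ is the unique solution of the population version of its fitting problem, given the preceding blocks.
- **(R2)** $U_\xi$ and $D_\xi$ are square integrable at $\xi^*$. Near $\xi^*$ they are continuously differentiable, with derivatives bounded by an integrable function. The matrix $H=E\nabla U_{\xi^*}$ is nonsingular.
- **(R3)** Near $\xi^*$, every pair formed from true or working weights and true or working regressions is integrable.

*Proof of Theorem 3.* Use stars for the limiting functions. In a correct likelihood model the truth maximizes the expected log-likelihood, and so is the limit by (R1). If the model for $b$ is correct, then $b$ solves the first population equation in (11) whatever the weights, so $b^*=b$. If the model for $h$ is also correct, the second equation likewise gives $h^*=h$.

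Thus $\omega^*=\omega$ under $\mathcal M_1$, $\rho^*=\rho$ under $\mathcal M_2$, and $(v^*,b^*)=(v,b)$ under $\mathcal M_3$. In each case (9) vanishes, so $ED_{\xi^*}=\Psi$.

Let $c$ be the gradient of $ED_\xi$ at $\xi^*$. By (R1) and (R2), first-order expansions of $\mathbb P_nU_{\hat\xi}=0$ and of (12) give

$$
\hat\Psi_{WICE}-\Psi=\mathbb P_n\big(D_{\xi^*}-\Psi-c^TH^{-1}U_{\xi^*}\big)+o_p(n^{-1/2}).
$$

The summand has mean zero and finite variance, which proves consistency and asymptotic normality.

If all models are correct, (8) shows that $ED_\xi$ stays constant when $\alpha$ alone, or $(\theta,\eta)$ alone, moves away from its limit. Hence $c=0$ and the summand is $\varphi$. ∎

### D.2 Data-adaptive fits

Put $\hat\varphi=D(\hat\omega,\hat\rho)-\hat\Psi_{TMLE}$. The norms in (13) are understood to be finite, and we assume the following.

- **(C1)** $E\varphi^2<\infty$.
- **(C2)** $\varphi$ and $\hat\varphi$ belong to a fixed $P$-Donsker class.
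- **(C3)** $\|\hat\varphi-\varphi\|\to0$ in probability.
- **(C4)** $\pi$, $\hat\pi$, $1-\lambda$ and $1-\hat\lambda$ are bounded below by a constant $\epsilon>0$.

Conditions (C1)–(C3) are those of WSS. They use bounds of the kind in (C4) implicitly, when they drop inverse probabilities in applying the Cauchy–Schwarz inequality.

Like WSS, we use the following standard fact (van der Vaart, 1998, Lemma 19.24). If random functions $\hat u$ lie in a fixed $P$-Donsker class and $\|\hat u-u\|\to0$ in probability for some $u\in L_2(P)$, then $(\mathbb P_n-P)(\hat u-u)=o_p(n^{-1/2})$. Here $P$ integrates over $O$ with the fitted functions held fixed.

*Proof of Theorem 4.* By (12),

$$
\hat\Psi_{TMLE}-\Psi=\mathbb P_n\varphi+(\mathbb P_n-P)(\hat\varphi-\varphi)+\{PD(\hat\omega,\hat\rho)-\Psi\}.
$$

The second term is $o_p(n^{-1/2})$ by the quoted fact.

By (C4), all weights are bounded and $E|h|\le\epsilon^{-1}E|b|\le\epsilon^{-2}E|Y|$, so (9) applies. By Cauchy–Schwarz, the third term has absolute value at most

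$$
\|\hat v-v\|\big(\|\hat b-b\|+\|\hat h-h\|\big)+\|\hat w-w\|\,\|\hat b-b\|.
$$

On the range allowed by (C4), $v$ is a Lipschitz function of $\pi$, and $w$ is a Lipschitz function of $(\pi,\lambda)$. The bound is therefore $o_p(n^{-1/2})$ by (13). The central limit theorem for $\mathbb P_n\varphi$ completes the proof. ∎

## References

Balkus, S. V., Testa, C., and Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Bartels, C. (2026). Single world intervention graphs as distributions: A framework for causal identification. arXiv:2605.17050.

Chen, Y., Kennedy, E. H., and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Chernozhukov, V., Newey, W. K., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, version of July 2026.

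Fulcher, I. R., Shpitser, I., Marealle, S., and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: The generalized front door criterion. *Journal of the Royal Statistical Society, Series B*, 82(1):199–214.

Guo, A., Benkeser, D., and Nabi, R. (2023). Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234.

Inoue, K., Ritz, B., and Arah, O. A. (2022). Causal effect of chronic pain on mortality through opioid prescriptions: Application of the front-door formula. *Epidemiology*, 33(4):572–580.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82(4):669–688.

Robins, J. M., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

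Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Robins, J. M., Richardson, T. S., and Shpitser, I. (2022). An interventionist approach to mediation analysis. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM. arXiv:2008.06019.

Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika*, 108(1):231–238.

Stensrud, M. J., Hernán, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V., and Young, J. G. (2021). A generalized theory of separable effects in competing event settings. *Lifetime Data Analysis*, 27(4):588–631.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wen, L., Sarvet, A. L., and Stensrud, M. J. (2023). Causal effects of intervening variables in settings with unmeasured confounding. arXiv:2305.00349. Published in *Journal of Machine Learning Research*, 25(345):1–54, 2024.
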